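\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\vto}{\xrightarrow{v}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\sa}{^{\langle\alpha\rangle}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{cond}[thm]{Condition}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of joint convergence of sums and maxima]
{A short proof of joint weak $M_1$ convergence of partial sum and maxima
processes with one-signed clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
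Krizmani\'c proved that the partial sum and partial maxima processes of a
strictly stationary sequence, jointly regularly varying with index
$\alpha\in(0,2)$, converge jointly in the weak $M_1$ topology to a stable
L\'evy process and an extremal process. His hypotheses are a mixing condition,
an anticlustering condition, a common sign for the extremes in a cluster and,
for $\alpha\ge1$, a vanishing small values condition and moment conditions on
the clusters. We give a short proof which starts from the same point process
theorem of Basrak and Tafro and otherwise uses only textbook facts. The L\'evy
process is obtained from the Cauchy criterion, for all $\alpha$ at once, and is
identified afterwards. The moment conditions are not needed for the
convergence. The one of order $\alpha$ follows from the other hypotheses, and
the logarithmic one, at $\alpha=1$, serves only to write the drift as an
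expectation.
\end{abstract}

\maketitle

\section{Introduction}

Let $(X_n)$ be a strictly stationary sequence of real random variables, and
write $S_n$ and $M_n$ for the sum and the maximum of $X_1,\dots,X_n$. If the
$X_n$ are independent and have regularly varying tails of index
$\alpha\in(0,2)$, the same few large observations govern $S_n$ and $M_n$. The
joint limit in this case was found by Chow and Teugels~\cite{CT}; see
Resnick~\cite{Re86} for the point process approach. Under dependence, large
observations may arrive in clusters. Stable limits for $S_n$ in that setting
were studied by Davis and Hsing~\cite{DH}, and their functional version in the
$M_1$ topology by Basrak et al.~\cite{BKS}.

Choose $a_n>0$ with $n\PP(|X_1|>a_n)\to1$, and put
\[
 b_n=0\quad\text{if }\alpha<1,\qquad
 b_n=\E\Big(\frac{X_1}{a_n}1_{\{|X_1|\le a_n\}}\Big)\quad\text{if }\alpha\ge1 .
\]
This paper concerns the process $L_n=(V_n,W_n)$, where
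\[
 V_n(t)=\frac{S_{\floor{nt}}}{a_n}-\floor{nt}b_n,\qquad
 W_n(t)=\frac{M_{\floor{nt}}}{a_n},\qquad t\in[0,1],
\]
and $S_0=M_0=0$. The main theorem of Krizmani\'c~\cite{Kr20} states that $L_n$
converges in distribution, in the weak $M_1$ topology, to a pair formed by an
$\alpha$--stable L\'evy process and an extremal process, whose parameters are
given explicitly. It assumes joint regular variation with index
$\alpha\in(0,2)$, mixing, anticlustering, and that the extremes of a cluster
share one sign. For $\alpha\ge1$ it also assumes that small values are
negligible and that the clusters satisfy moment conditions.

The proof in~\cite{Kr20} starts from the point process theorem of Basrak and
Tafro~\cite{BT} and discards the observations of modulus at most $ua_n$.
Continuity of the resulting functional is taken in part from~\cite{BKS}. To let
$u\downarrow0$, the limit process is constructed by means of a summability
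result of~\cite{DH} when $\alpha<1$, and by Lemma~6.4 of Basrak et
al.~\cite{BPS} when $\alpha\ge1$. In the second case its characteristic triple
is converted from the stable parameters computed in~\cite{BPS,DH}. The later
paper~\cite{Kr24} on self-normalized sums takes the same route. Matsui et
al.~\cite{MMW} treat sums and maxima without point processes, but at a fixed
time, for $\alpha\ne1$, and under different dependence conditions.

We keep the point process theorem and the truncation, and use none of the other
results just listed. Our main observation is that \emph{the limit process does
not have to be constructed}. The small values are negligible uniformly in time
before the limit is taken, so by Fatou's lemma the truncated limit processes
are Cauchy in the uniform norm. This gives the convergence of $L_n$ for all
$\alpha\in(0,2)$ together. The existence of the limit then supplies what is
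needed to identify it. Its paths have finitely many large jumps, which is the
moment condition of order $\alpha$. Its drift is finite, which forces the
identity that links the clusters to the centering constants. The $M_1$
convergence of the truncated processes takes a few lines once positive and
negative values are summed separately. The outcome, Theorem~\ref{t:main}, is
the theorem of~\cite{Kr20} without its moment conditions; at $\alpha=1$ the
drift is then in general a limit of expectations.

Several ideas have precedents. The truncation scheme is that
of~\cite{Re86,DH,BKS}. Davis and Hsing~\cite{DH} use the small values condition
in a Cauchy argument for characteristic functions at a fixed time, and
identity~\eqref{e:balance} below appears for $\alpha>1$ in the proof of their
Theorem~3.2. An abstract form of the Cauchy argument is in Dehling et
al.~\cite{DDV}. Convergence of $V_n$ alone is proved without moment conditions
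in~\cite{BKS}, with the triple described as a limit. Monotonicity is used to
obtain $M_1$ convergence in~\cite{BKS,BT}, and Balan et al.~\cite{BJL} use a
related splitting by sign for linear processes. The contribution here is to
apply the Cauchy criterion to whole paths, on the probability space of the
limiting point process, and to derive the joint convergence and the explicit
triple from it.

Section~\ref{s:pre} gives the hypotheses and the results we quote.
Section~\ref{s:main} contains the theorem and its proof, and
Section~\ref{s:ex} an example.

\section{Preliminaries}\label{s:pre}

\subsection{Regular variation}

Let $\EE=[-\infty,\infty]\setminus\{0\}$, so that a subset of $\EE$ is
relatively compact when it is bounded away from $0$. The sequence $(X_n)$ is
\emph{jointly regularly varying} with index $\alpha$ if all its
finite-dimensional distributions are regularly varying with that index. By
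Basrak and Segers~\cite[Theorem~2.1]{BS}, this amounts to the existence of a
\emph{tail process} $(Y_j)_{j\in\mathbb Z}$, with $\PP(|Y_0|>y)=y^{-\alpha}$ for
$y\ge1$, whose finite-dimensional distributions are the limits, as
$x\to\infty$, of those of $(X_j/x)$ given $|X_0|>x$. In particular there are
$p,q\ge0$ with $p+q=1$ such that, vaguely on $\EE$,
\begin{equation}\label{e:rv}
 n\PP(X_1/a_n\in\cdot\,)\vto\mu,\qquad
 \mu(\rmd x)=\big(p1_{\{x>0\}}+q1_{\{x<0\}}\big)\alpha|x|^{-\alpha-1}\,\rmd x .
\end{equation}
If $\alpha<1$, Karamata's theorem gives, for every $u>0$,
\begin{equation}\label{e:kar}
 n\E\Big(\frac{|X_1|}{a_n}1_{\{|X_1|\le ua_n\}}\Big)
 \to\frac{\alpha}{1-\alpha}u^{1-\alpha}.
\end{equation}

\subsection{Point processes and dependence conditions}

As in~\cite{BT}, the next two conditions refer to one sequence of integers
$r_n\to\infty$ with $r_n/n\to0$.

\begin{cond}[Mixing]\label{c:mix}
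For every continuous $f\colon[0,1]\times\EE\to[0,\infty)$ with compact support,
\[
 \E\exp\Big\{-\sum_{i=1}^nf\Big(\frac in,\frac{X_i}{a_n}\Big)\Big\}
 -\prod_{k=1}^{\floor{n/r_n}}
 \E\exp\Big\{-\sum_{i=1}^{r_n}f\Big(\frac{kr_n}n,\frac{X_i}{a_n}\Big)\Big\}\to0 .
\]
\end{cond}

\begin{cond}[Anticlustering]\label{c:ac}
For every $u>0$,
\[
 \lim_{m\to\infty}\limsup_{n\to\infty}
 \PP\Big(\max_{m\le|i|\le r_n}|X_i|>ua_n\Bigm||X_0|>ua_n\Big)=0 .
\]
\end{cond}

Under Condition~\ref{c:ac}, $Y_j\to0$ almost surely as $|j|\to\infty$, and
$\theta=\PP(\sup_{j\le-1}|Y_j|\le1)$ is positive~\cite[Proposition~4.2]{BS}.
Let $\eta=(\eta_j)$ have the law of $(Y_j/\sup_k|Y_k|)_j$ given
$\sup_{j\le-1}|Y_j|\le1$. Thus $\sup_j|\eta_j|=1$. The following theorem is our
starting point, as it is in~\cite{Kr20}. It holds for all $\alpha>0$ and all
sign patterns, and makes no statement about sums.

\begin{thm}[Basrak and Tafro {\cite[Theorem~3.1]{BT}}]\label{t:BT}
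If $(X_n)$ is strictly stationary, jointly regularly varying with index
$\alpha$, and satisfies Conditions~\ref{c:mix} and~\ref{c:ac}, then
\begin{equation}\label{e:BT}
 N_n=\sum_{i=1}^n\delta_{(i/n,X_i/a_n)}\dto
 N=\sum_i\sum_j\delta_{(T_i,P_i\eta_{ij})}
\end{equation}
in the space of Radon point measures on $[0,1]\times\EE$ with the vague
topology. Here $(T_i,P_i)$ are the points of a Poisson process on
$[0,1]\times(0,\infty)$ with intensity
$\rmd t\,\theta\alpha y^{-\alpha-1}\rmd y$, and the sequences $(\eta_{ij})_j$
are i.i.d.\ copies of $\eta$, independent of that process.
\end{thm}

Call $\xi_i=(P_i\eta_{ij})_j$ the $i$th cluster. The pairs $(T_i,\xi_i)$ form a
Poisson process with intensity $\mathrm{Leb}\times\lambda$, where
\begin{equation}\label{e:lambda}
 \int F\,\rmd\lambda=\theta\,\E\int_0^\infty F(y\eta)\,\alpha y^{-\alpha-1}\,\rmd y .
\end{equation}
If $F$ has values in $[0,\infty]$ and $F(y\xi)=yF(\xi)$ for $y>0$, this gives
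\begin{equation}\label{e:hom}
 \lambda(F>x)=\theta\,\E[F(\eta)^\alpha]\,x^{-\alpha},\qquad x>0 .
\end{equation}
We also recall that vague convergence of point measures is convergence of
atoms~\cite[Proposition~3.13]{Re87}: if the limit has no atom on the boundary
of a compact set, then the numbers of atoms in that set eventually agree, and
these atoms can be labelled so that they converge.

\subsection{The weak $M_1$ topology}

We write $\|\cdot\|$ for the uniform norm on $[0,1]$, with the maximum norm on
$\RR^2$. Complete the graph of a c\`adl\`ag function $x\colon[0,1]\to\RR$ by
vertical segments at its jumps. The distance $d_{M_1}(x_1,x_2)$ is the infimum
of the uniform distance between continuous, order-preserving parametrizations
of the two completed graphs by $[0,1]$. The weak $M_1$ topology on
$D([0,1],\RR^2)$ is the product topology, induced by
\[
 d_p\big((x_1,y_1),(x_2,y_2)\big)=d_{M_1}(x_1,x_2)\vee d_{M_1}(y_1,y_2),
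\]
and $d_p$ is dominated by the uniform distance; see
Whitt~\cite[Chapter~12]{Wh}. We need two facts about $M_1$ convergence of real
functions, Corollaries~12.5.1 and~12.7.1 in~\cite{Wh}.
\begin{itemize}
\item[(A)] If the $x_n$ are monotone, $x$ is c\`adl\`ag, and $x_n(t)\to x(t)$
on a dense set containing $0$ and $1$, then $x_n\to x$.
\item[(B)] If $x_n\to x$ and $y_n\to y$, and $x$ and $y$ have no common
discontinuity, then $x_n+y_n\to x+y$.
\end{itemize}

\section{Functional convergence of $L_n$}\label{s:main}

Throughout this section $\alpha\in(0,2)$, the hypotheses of
Theorem~\ref{t:BT} hold, and almost surely the tail process does not take both
a positive and a negative value. The last property passes to $\eta$. For
$\lambda$--almost every sequence $\xi=(x_j)$ the sums
\[
 s(\xi)=\sum_jx_j\in[-\infty,\infty],\qquad
 s_u(\xi)=\sum_jx_j1_{\{|x_j|>u\}}
\]
are therefore well defined, and
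\begin{equation}\label{e:dom}
 |s_u|\le|s|,\qquad s_u\to s\quad\text{as }u\downarrow0 .
\end{equation}
By~\eqref{e:hom}, $s_u$ vanishes outside a set of $\lambda$--measure
$\theta u^{-\alpha}$.

\subsection{The truncated processes}

Let $0<u<1$. Put $b_n^{(u)}=b^{(u)}=0$ if $\alpha<1$, and otherwise
\[
 b_n^{(u)}=\E\Big(\frac{X_1}{a_n}1_{\{ua_n<|X_1|\le a_n\}}\Big),\qquad
 b^{(u)}=(p-q)\int_u^1\alpha x^{-\alpha}\,\rmd x .
\]
Then $nb_n^{(u)}\to b^{(u)}$ by~\eqref{e:rv}. Define
\begin{gather}
 V_n^{(u)}(t)=\sum_{i\le nt}\frac{X_i}{a_n}1_{\{|X_i|>ua_n\}}-\floor{nt}b_n^{(u)},
 \notag\\
 V^{(u)}(t)=\sum_{T_i\le t}s_u(\xi_i)-tb^{(u)},\qquad
 W(t)=0\vee\sup_{T_i\le t}\sup_jP_i\eta_{ij},\label{e:VW}
\end{gather}
and let $L_n^{(u)}=(V_n^{(u)},W_n\vee u)$ and $L^{(u)}=(V^{(u)},W\vee u)$.

The processes indexed by $n$ are functions of $N_n$, since $X_i/a_n$ is the
atom at time $i/n$, or $0$ if there is none. The others are functions of $N$,
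since a cluster consists of the atoms at one time and the order of its terms
plays no role. By Skorohod's representation theorem we may and do assume that
$N_n\to N$ almost surely.

\begin{lem}\label{l:big}
For each $u\in(0,1)$, almost surely $d_p(L_n^{(u)},L^{(u)})\to0$ and
$V_n^{(u)}(t)\to V^{(u)}(t)$ for all $t\in[0,1]$ other than the $T_i$.
\end{lem}

\begin{proof}
Almost surely the $T_i$ are distinct and lie in $(0,1)$, and no $P_i|\eta_{ij}|$
equals $u$. Let $(t_k,x_k)$, $k\le K$, be the atoms of $N$ with $|x_k|>u$. For
large $n$ the measure $N_n$ also has $K$ such atoms, and they can be labelled
so that $(t_{nk},x_{nk})\to(t_k,x_k)$. Hence the nondecreasing functions
\[
 A_n^{\pm}(t)=\sum_{t_{nk}\le t}(x_{nk})^{\pm},\qquad
 W_n(t)\vee u=u\vee\max_{t_{nk}\le t}x_{nk}
\]
converge to $A^\pm(t)=\sum_{t_k\le t}(x_k)^\pm$ and $W(t)\vee u$ at every
$t\notin\{t_1,\dots,t_K\}$. By (A) they converge in $M_1$. Atoms with the same
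time have the same sign, so $A^+$ and $A^-$ have no common jump. Moreover
$\floor{nt}b_n^{(u)}\to tb^{(u)}$ uniformly in $t$. Since
$V_n^{(u)}=A_n^+-A_n^--\floor{n\,\cdot\,}b_n^{(u)}$, two applications of (B)
finish the proof.
\end{proof}

\subsection{Main theorem}

A L\'evy process $V$ has characteristic triple $(0,\nu',\gamma)$ if
\begin{equation}\label{e:LK}
 \E e^{\rmi zV(1)}=\exp\Big(\rmi z\gamma+
 \int\big(e^{\rmi zx}-1-\rmi zx1_{\{|x|\le1\}}\big)\,\nu'(\rmd x)\Big),
 \qquad z\in\RR .
\end{equation}
An extremal process with exponent measure $\nu''$ on $(0,\infty)$ is the
running maximum, started at $0$, of a Poisson process with intensity
$\mathrm{Leb}\times\nu''$. To describe the measures that occur, put
\[
 U=\sum_j\eta_j,\qquad c_\pm=\E[(U^\pm)^\alpha],\qquad
 r=\E\Big[\Big(0\vee\sup_j\eta_j\Big)^\alpha\Big],
\]
so that $|U|=\sum_j|\eta_j|\ge1$, and let
\begin{align*}
 \nu'(\rmd x)&=\big(c_+1_{\{x>0\}}+c_-1_{\{x<0\}}\big)
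   \theta\alpha|x|^{-\alpha-1}\,\rmd x,\\
 \nu''(\rmd x)&=r\theta\alpha x^{-\alpha-1}1_{\{x>0\}}\,\rmd x .
\end{align*}
In all sums over $j$, terms with $\eta_j=0$ are omitted. For $\alpha\ge1$ we
need the usual assumption on small values.

\begin{cond}[Vanishing small values]\label{c:small}
For every $\delta>0$,
\[
 \lim_{u\downarrow0}\limsup_{n\to\infty}
 \PP\bigg(\max_{k\le n}\bigg|\sum_{i=1}^k\Big(X_i1_{\{|X_i|\le ua_n\}}
 -\E\big(X_i1_{\{|X_i|\le ua_n\}}\big)\Big)\bigg|>\delta a_n\bigg)=0 .
\]
\end{cond}

\begin{thm}\label{t:main}
Let $(X_n)$ be strictly stationary and jointly regularly varying with index
$\alpha\in(0,2)$, and let Conditions~\ref{c:mix} and~\ref{c:ac} hold. Suppose
that almost surely the tail process does not take both a positive and a
negative value. If $\alpha\ge1$, suppose also that Condition~\ref{c:small}
holds. Then $\E(\sum_j|\eta_j|)^\alpha<\infty$, the processes $V^{(u)}$
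converge uniformly in probability as $u\downarrow0$ to a process $V$, and
\[
 L_n\dto L=(V,W)
\]
in $D([0,1],\RR^2)$ with the weak $M_1$ topology. The process $W$
of~\eqref{e:VW} is an extremal process with exponent measure $\nu''$, and $V$
is an $\alpha$--stable L\'evy process with characteristic triple
$(0,\nu',\gamma)$, where
\[
 \gamma=\begin{cases}
 \dfrac{\theta\alpha}{1-\alpha}(c_+-c_-),&\alpha<1,\\[2ex]
 \dfrac{\alpha}{\alpha-1}\big(p-q-\theta(c_+-c_-)\big),&\alpha>1,\\[2ex]
 \displaystyle-\theta\lim_{u\downarrow0}\E\sum_j\eta_j
 \log\Big(\frac{|U|}{|\eta_j|}\wedge\frac1u\Big),&\alpha=1 .
 \end{cases}
\]
For $\alpha=1$ the limit exists and is finite, and
\begin{equation}\label{e:gamma1}
 \gamma=-\theta\,\E\sum_j\eta_j\log\frac{|U|}{|\eta_j|}
\end{equation}
whenever the expectation in~\eqref{e:gamma1} is defined in $[-\infty,\infty]$.
\end{thm}

\begin{proof}
\emph{Step 1: convergence.} We have
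\[
 \epsilon(u):=\limsup_{n\to\infty}\E\big[1\wedge\|L_n-L_n^{(u)}\|\big]\to0
 \qquad\text{as }u\downarrow0 .
\]
Indeed, the second coordinates differ by at most $u+|X_1|/a_n$. The difference
of the first coordinates is controlled by Condition~\ref{c:small} if
$\alpha\ge1$. If $\alpha<1$, the mean of its norm is at most the left-hand side
of~\eqref{e:kar}.

The norm of a c\`adl\`ag function is its supremum in modulus over any dense set
containing $1$. So the pointwise convergence in Lemma~\ref{l:big} gives
$\|V^{(u)}-V^{(v)}\|\le\liminf_n\|V_n^{(u)}-V_n^{(v)}\|$ almost surely, and by
Fatou's lemma and the triangle inequality
\begin{equation}\label{e:cauchy}
 \E\big[1\wedge\|V^{(u)}-V^{(v)}\|\big]\le\epsilon(u)+\epsilon(v).
\end{equation}
The c\`adl\`ag functions are complete under $\|\cdot\|$. Hence there is a
c\`adl\`ag process $V$ such that $\|V^{(u)}-V\|\to0$ in probability, and almost
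surely along some sequence $u_k\downarrow0$. Also $\|W\vee u-W\|\le u$. Passing
from $L_n$ to $L=(V,W)$ through $L_n^{(u)}$ and $L^{(u)}$, and using
Lemma~\ref{l:big} for the middle distance, we get
\[
 \limsup_{n\to\infty}\E\big[1\wedge d_p(L_n,L)\big]
 \le\epsilon(u)+\E\big[1\wedge\|L^{(u)}-L\|\big].
\]
The right-hand side tends to $0$ with $u$. Thus $L_n\dto L$.

\smallskip
\emph{Step 2: the law of the limit.} By~\eqref{e:hom}, the positive cluster
maxima and their times form a Poisson process with intensity
$\mathrm{Leb}\times\nu''$. This identifies $W$.

Each $V^{(u)}$ is a compound Poisson process with drift, so $V$ is a L\'evy
process. By uniform convergence, the jump of $V$ at $T_i$ is
$\lim_ks_{u_k}(\xi_i)=s(\xi_i)$. A c\`adl\`ag path has finitely many jumps of
modulus greater than $1$. The Poisson number of clusters with $|s(\xi_i)|>1$ is
therefore finite, and so is its mean $\lambda(|s|>1)=\theta\E|U|^\alpha$. This
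is the moment assertion. By~\eqref{e:hom}, the image of $\lambda$ under $s$ is
$\nu'$.

The compound Poisson formula for $V^{(u)}(1)$ can be written as
\[
 \E e^{\rmi zV^{(u)}(1)}=\exp\Big(\rmi z\gamma_u+
 \int\big(e^{\rmi zs_u}-1-\rmi zs_u1_{\{|s|\le1\}}\big)\,\rmd\lambda\Big),
\]
where
\[
 \gamma_u=\int s_u1_{\{|s|\le1\}}\,\rmd\lambda-b^{(u)} .
\]
By~\eqref{e:dom} the integrand in the exponent is bounded in modulus by
$(2+z^2)(s^2\wedge1)$, which is $\lambda$--integrable because $\alpha<2$. So as
$u\downarrow0$ its integral tends to the integral in~\eqref{e:LK}. The
left-hand side tends to $\E e^{\rmi zV(1)}$. Hence $e^{\rmi z\gamma_u}$
converges to a continuous function of $z$, and by L\'evy's continuity theorem
$\gamma_u$ has a finite limit $\gamma$. This proves~\eqref{e:LK}, and the form
of $\nu'$ makes $V$ $\alpha$--stable~\cite[Theorem~14.3]{Sa}.

\smallskip
\emph{Step 3: the value of $\gamma$.} If $\alpha<1$, dominated convergence
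gives $\gamma=\int_{|x|\le1}x\,\nu'(\rmd x)$, which is the stated value.

Let $\alpha\ge1$. Write $x\sa=\mathrm{sign}(x)|x|^\alpha$ and
$\rho_j=|\eta_j|/|U|\in(0,1]$. Expand $s_u$ as a sum over $j$,
apply~\eqref{e:lambda}, and substitute $x=y|\eta_j|$ in the $j$th term. The
constraints $y|\eta_j|>u$ and $y|U|\le1$ become $u<x\le\rho_j$, and so
\[
 \gamma_u=\int_u^1\big(h(x)-(p-q)\big)\alpha x^{-\alpha}\,\rmd x,\qquad
 h(x)=\theta\,\E\sum_j\eta_j\sa1_{\{\rho_j\ge x\}} .
\]
The bound $\sum_j|\eta_j|^\alpha\le|U|^\alpha$ justifies the use of Fubini's
theorem, and shows that $h(x)\to h(0)$ as $x\downarrow0$. Now $\gamma_u$
converges, whereas $\int_0^1x^{-\alpha}\,\rmd x=\infty$. This is possible only
if $h(0)=p-q$, that is,
\begin{equation}\label{e:balance}
 \theta\,\E\sum_j\eta_j\sa=p-q .
\end{equation}
Replacing $p-q$ by $h(0)$ in the formula for $\gamma_u$, we obtain
\[
 \gamma_u=-\theta\,\E H_u,\qquad
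 H_u=\sum_j\eta_j\sa\int_{u\vee\rho_j}^1\alpha x^{-\alpha}\,\rmd x .
\]
All terms of $H_u$ have the sign of $U$ and increase in modulus as
$u\downarrow0$. By monotone convergence on $\{U>0\}$ and on $\{U<0\}$, it
follows that $\gamma=-\theta\E H_0$ whenever $\E H_0$ is defined. For
$\alpha=1$ we have $H_u=\sum_j\eta_j\log(\rho_j^{-1}\wedge u^{-1})$, which
gives both stated formulas. For $\alpha>1$,
\[
 H_0=\frac{\alpha}{\alpha-1}\sum_j\eta_j\sa\big(\rho_j^{1-\alpha}-1\big)
 =\frac{\alpha}{\alpha-1}\Big(U\sa-\sum_j\eta_j\sa\Big)
\]
is integrable. Since $\E U\sa=c_+-c_-$, the stated value follows
from~\eqref{e:balance}.
\end{proof}

\begin{rem}\label{r:compare}
Theorem~\ref{t:main} contains the main theorem of~\cite{Kr20}. The hypothesis
$\E(\sum_j|\eta_j|)^\alpha<\infty$ made there for $\alpha\ge1$ is now a
conclusion. The further hypothesis made there for $\alpha=1$ is that the
expectation in~\eqref{e:gamma1} is less than $\infty$, and
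then~\eqref{e:gamma1} is the drift given there. The dependence between the two
components is also the one described in~\cite{Kr20}, as $V$ and $W$ are built
from the same clusters by~\eqref{e:VW}. An example in that paper shows that the
convergence can fail in the standard $M_1$ topology.
\end{rem}

\begin{rem}\label{r:general}
The tail process and Conditions~\ref{c:mix} and~\ref{c:ac} entered only
through~\eqref{e:BT} and the properties of $\eta$. The proof therefore applies
to any strictly stationary sequence that satisfies~\eqref{e:rv} with
$\alpha\in(0,2)$, Condition~\ref{c:small} if $\alpha\ge1$, and~\eqref{e:BT} for
some $\theta>0$ and some random sequence $\eta$ whose nonzero terms share one
sign, with $\eta_j\to0$ and $\sup_j|\eta_j|=1$.
\end{rem}

\section{An example}\label{s:ex}

In~\cite{Kr20} the main theorem is applied to linear processes of finite order,
and infinite order is left to a further approximation. For $\alpha<1$,
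Remark~\ref{r:general} covers infinite order directly. The resulting
convergence is known~\cite{Kr18}.

\begin{ex}[Linear processes]
Let $(Z_i)$ be i.i.d.\ and regularly varying with index $\alpha\in(0,1)$ and
tail weights $p$ and $q$. Let $X_i=\sum_{j\ge0}\varphi_jZ_{i-j}$, where the
$\varphi_j$ are nonnegative, not all zero, and $\sum_j\varphi_j^\delta<\infty$
for some $\delta\in(0,\alpha)$. Put $\kappa=\max_j\varphi_j$. By Davis and
Resnick~\cite[Theorem~2.4]{DR} and~\cite[Section~4.5]{Re87},
relations~\eqref{e:rv} and~\eqref{e:BT} hold with
\[
 \theta=\frac{\kappa^\alpha}{\sum_j\varphi_j^\alpha},\qquad
 \eta_j=\frac{\Theta\varphi_j}{\kappa},
\]
where $\Theta$ equals $1$ with probability $p$ and $-1$ with probability $q$.
Hence $L_n\dto(V,W)$ in the weak $M_1$ topology. With
$C=(\sum_j\varphi_j)^\alpha/\sum_j\varphi_j^\alpha$, the parameters of the
limit are
\[
 \nu'=C\mu,\qquad \gamma=\frac{C\alpha(p-q)}{1-\alpha},\qquad
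 \nu''(x,\infty)=p\theta x^{-\alpha}.
\]
\end{ex}

\end{document}
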